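# Summarizing Data for Learning: The Optimal Number of Groups in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shikuri (2024) fits a Gaussian process to summarized data, in which each group is reduced to a representative feature, a summary statistic, and a count. That work bounds the error by the granularity of the groups. We determine how far the error can be reduced by choosing the groups and their features. Consider $n$ observations on $[0,1]^d$, a Gaussian covariance function, and Gaussian noise of standard deviation $\sigma\in[n^{-1/(30d)},1]$. The least number of groups whose sample means reproduce both the marginal likelihood and the posterior distribution is of order $(\log n/\log\log n)^d+1/\sigma$. In one dimension with fixed noise, it is asymptotically exactly $\log n/\log\log n$. Beyond this threshold, the optimal error with $m\le n^{1/30}$ groups is $\exp(-\Theta(m^{1/d}\log m))$. In contrast, assignments that ignore the outputs, including all grids, need at least order $(n/\sigma^2)^{d/(d+2)}$ groups. Our construction uses the noise to form large groups that preserve the likelihood of every low-degree polynomial exactly.

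## 1 Introduction

Spatial records are often published only in groups. For each group, the user receives a location, the mean of the outputs, and the number of records. Shikuri (2024) showed how to run Gaussian process regression on such data. Each input is replaced with its representative feature, and the likelihood is replaced with a sample quasi-likelihood. With $m$ groups, learning and inference then cost $O(m^3)$.

The guarantees for this method require small groups. They are expressed through quantities such as $\beta$, the largest change in a covariance caused by moving the inputs. With $m$ groups, some group has diameter of order at least $m^{-1/d}$, so $\beta$ decays only polynomially in $m$. Shikuri leaves open what can be gained by optimizing the assignments and representative features. The difficulty is that a summary cannot be chosen freely. Its counts must be integers, and its statistics must be the actual means of a partition of the outputs.

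In this study, we answer the question for the Gaussian covariance function and Gaussian likelihood. The user's method stays unchanged. Only the data holder's choice of summary is optimized.

- **Construction.** At a fixed noise level, $O((\log n/\log\log n)^d)$ groups suffice, each containing $n/\mathrm{polylog}(n)$ records. One summary works simultaneously for a wide range of hyperparameters.
- **Optimality.** The least sufficient number of groups has order $(\log n/\log\log n)^d+1/\sigma$. The second term is the price of using actual sample means, and its exponent does not depend on the dimension. For $d=1$ and fixed noise, we also find the leading constant.
- **Separation.** If the assignments ignore the outputs, polynomially many groups are necessary, even when the features are optimized afterwards.

## 2 Related Work

Besides Shikuri (2024), the closest work is that of Li and Yang (2018), who use the same data format for generalized linear models. They take the partition as given, control the error by the group diameter, and choose representatives that match the score at one parameter value. Agarwal et al. (2024) optimize groups for linear and generalized linear models and arrive at clustering objectives. Boedihardjo, Strohmer, and Vershynin (2021) bound the covariance lost through microaggregation. Openshaw and Taylor (1979) showed that the choice of zones can steer aggregate statistics. We use that freedom to remove the aggregation error.

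Strong compression is known when the compressed data need not be an aggregate. Data squashing matches moments with freely chosen pseudo-observations and weights (DuMouchel et al. 1999), and polynomial approximation yields approximate sufficient statistics (Huggins, Adams, and Broderick 2017). For the Gaussian covariance function, $O((\log n)^d)$ inducing variables suffice in variational inference (Burt, Rasmussen, and van der Wilk 2020). Xun (2026) studies inducing variables chosen after seeing the outputs. None of these results produces a partition whose sample means give the approximation.

Our proofs combine several existing ideas: positive quadrature (Tchakaloff 1957), majorization (Hardy, Littlewood, and Pólya 1934), and moving nodes along polynomial gradients in a topological argument (Bondarenko, Radchenko, and Viazovska 2013). Theorem 5.2(i) adapts the rank argument of Burt et al. to a bounded domain.

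## 3 Preliminaries

### 3.1 Notations

Let $\mathcal X=[0,1]^d$ with $d$ fixed, and let $\rho_n=\log n/\log\log n$. The Euclidean norm is $|\cdot|$, and the supremum norm on $\mathcal X$ is $\|\cdot\|$. We write $\operatorname{osc}(g)=\max_{\mathcal X}g-\min_{\mathcal X}g$. The space of polynomials of total degree at most $r$ is $\mathcal P_r$.

Positive constants $c,C$ do not depend on $n,m,r$, or $\sigma$. The constants $c(f),C(f)$ may also depend on the sample path $f$ and are almost surely positive and finite. "With high probability" means with probability tending to one as $n\to\infty$. We write $X_n=\Omega_p(a_n)$ if $\lim_{t\downarrow0}\limsup_n\Pr(X_n<ta_n)=0$.

### 3.2 Gaussian Process Regression

We use the covariance function
$$k(x,x')=\lambda\exp\bigl(-|x-x'|^2/(2\theta^2)\bigr)$$
and a Gaussian likelihood with variance $\sigma^2$. Given complete data $(x_i,y_i)_{i=1}^n$, let $\mathcal L$ be the log marginal likelihood and $\Pi$ the posterior distribution of $f$.

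A *summary* with $m$ groups consists of assignments $\omega_i\in\{1,\dots,m\}$ and features $z_1,\dots,z_m\in\mathcal X$. Group $j$ has count $n_j>0$ and sample mean $\bar y_j$. Let $\mathcal E$ and $\Pi'$ be the log marginal likelihood and posterior distribution obtained by replacing each $x_i$ with $z_{\omega_i}$.

The distribution $\Pi'$ is Shikuri's sample quasi-likelihood posterior, given by the likelihood $\prod_j\mathcal N(\bar y_j;f(z_j),\sigma^2/n_j)$. As in that work, $\mathcal E$ is computed from $(z_j,\bar y_j,n_j)_{j=1}^m$ and the sample variances. The latter enter only through
$$V=\sum_i(y_i-\bar y_{\omega_i})^2 .$$

We measure the error of a summary by
$$\Delta=|\mathcal L-\mathcal E|+\mathcal J,\qquad \mathcal J=\mathrm{KL}(\Pi\,\|\,\Pi')+\mathrm{KL}(\Pi'\,\|\,\Pi).$$
The divergence is between processes, so it controls predictions at all new inputs at once.

Except in Theorem 4.2 and Lemmas 4.3 and 5.1, which hold for arbitrary data, we assume the following.

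**Assumption 3.1.** The inputs are deterministic. Every open or closed axis-parallel cube in $\mathcal X$ with volume $v\ge C_0\log n/n$ contains between $c_0nv$ and $C_0nv$ inputs.

**Assumption 3.2.** The outputs are $y_i=f(x_i)+\sigma\epsilon_i$, where $f\sim\mathcal{GP}(0,k)$ and the standard normal variables $\epsilon_i$ are independent. The values $\lambda,\theta$ are fixed, and $n^{-1/(30d)}\le\sigma\le1$.

Equally spaced inputs satisfy Assumption 3.1. So do independent draws from a density bounded above and away from zero, with high probability.

## 4 Exact Summarization

We seek a summary in which the effects of moving the inputs cancel.

**Definition 4.1.** A summary is *$r$-exact* if
$$\sum_i\bigl(y_i-p(z_{\omega_i})\bigr)^2=\sum_i\bigl(y_i-p(x_i)\bigr)^2\qquad\text{for all }p\in\mathcal P_r .$$

Exactness requires some noise. If $d=1$ and $y_i=x_i$, then $p(x)=x$ forces $z_{\omega_i}=x_i$ for every $i$. The next theorem shows that few groups suffice when the outputs are more spread out than their fitted values.

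**Theorem 4.2.** Let $r\ge1$, $N=\binom{2r+d}{d}$, and $L=16dr^2$. Let $\hat p\in\mathcal P_r$ be a least squares fit to the complete data. Suppose that $B\ge1$, $\gamma\in(0,1]$, and $h>0$ satisfy the following conditions.

- (a) Each of the $L^d$ grid cubes of side $1/L$ contains at least $\gamma n$ inputs.
- (b) $\|\hat p\|\le B$ and $|y_i|\le B$ for all $i$.
- (c) For every $a$ within distance $\gamma$ of the interval $\hat p(\mathcal X)$,
$$\sum_i|y_i-a|\ge\sum_i|\hat p(x_i)-a|+h\,\#\{i:|\hat p(x_i)-a|\le h\}+\gamma n .$$

Put $M=3N+\lfloor\operatorname{osc}(\hat p)/h\rfloor+1$. If $n\ge C_dB^3M^9\gamma^{-4}$, where $C_d$ depends only on $d$, then there is an $r$-exact summary with at most $M$ groups. Each count is at least $\gamma^2n/(128BM^2)$.

*Proof.* See Appendix A.1. ∎

The proof has three steps. A quadrature rule supplies provisional features, counts, and target means. Condition (c) then lets us exchange records until every sample mean is close to its target. Finally, small movements of the features remove all rounding errors.

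The error of an exact summary is controlled by polynomial approximation of the covariance function. The diameters of the groups play no role.

**Lemma 4.3.** Let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be any covariance function, with $\varphi:\mathcal X\to\ell^2$. Suppose that $\sup_x|\varphi(x)-\pi(x)|\le\delta$ for an $\ell^2$-valued polynomial $\pi$ of degree at most $r$. If $\zeta=2\sqrt n\,\delta/\sigma\le1$, every $r$-exact summary satisfies
$$\Delta\le7\zeta\,(n+|y|^2/\sigma^2).$$

*Proof.* See Appendix A.2. ∎

**Lemma 4.4.** Let $f_r$ be the Taylor polynomial of $f$ at the origin of degree $r\ge4$. For all $\lambda,\theta>0$,
$$\mathbb E\|f-f_r\|^2\le2^d\lambda\bigl(e^{3d/\theta^2}/r\bigr)^r .$$
In Lemma 4.3, one may take $\delta^2$ equal to the right side.

*Proof.* See Appendix A.3. ∎

**Lemma 4.5.** Let $\rho_n\le r\le n^{1/(30d)}$. With high probability, there is an $r$-exact summary with
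$$m\le3\binom{2r+d}{d}+\frac{4\operatorname{osc}(f)}{\sigma}+2,\qquad \min_jn_j\ge n(\sigma/r)^{C}. \tag{1}$$

*Proof.* See Appendix A.4. ∎

Exactness does not refer to the hyperparameters. One summary therefore serves all candidate models.

**Theorem 4.6.** Fix $\theta_0>0$, and let $15\rho_n\le r\le n^{1/(30d)}$. With high probability, there is a summary satisfying (1) such that
$$\Delta\le r^{-r/7}\le n^{-2}$$
simultaneously for all fitted hyperparameters $\lambda'\le n$, $\theta'\ge\theta_0$, and $\sigma'\ge1/n$.

*Proof.* See Appendix A.5. ∎

In particular, any maximizer of $\mathcal E$ over this range maximizes $\mathcal L$ up to $2n^{-2}$. The summary thus supports learning as well as inference.

## 5 Lower Bounds

The input approximation must attribute all variation within a group to noise. The next lemma turns this observation into a bound that holds for every choice of features. Let $K$ be the Gram matrix of the complete inputs.

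**Lemma 5.1.** Put $G=V/\sigma^2-y^\top(K+\sigma^2I)^{-1}y$ and $Y=|y|/\sigma>0$. Every summary satisfies
$$\mathcal L-\mathcal E\ge\tfrac12G-\tfrac12\log\det(I+K/\sigma^2),\qquad \sqrt{2\mathcal J}\ge\frac{G}{2Y(1+Y)} .$$

*Proof.* See Appendix B.1. ∎

Both terms in the group count (1) are necessary, even for a data holder who knows $f$ and all the outputs.

**Theorem 5.2.**

(i) Let $n$ be large and $1\le r\le n^{1/(3d)}$. For every output vector, every summary with $m<\binom{r+d}{d}$ satisfies
$$\mathcal J\ge\frac{s^2}{2(1+s)},\qquad s=n\sigma^{-2}(c/r)^r .$$

(ii) With high probability, every summary with $m\le c(f)/\sigma$ satisfies $\mathcal L-\mathcal E\ge n/2$.

*Proof.* See Appendix B.2. ∎

Part (ii) arises from quantizing the scalar outputs. If the assignments cannot use the outputs, they must quantize the $d$-dimensional inputs instead. They also cannot reduce $V$ by sorting the noise. This gives a much larger lower bound.

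**Theorem 5.3.** Suppose that the assignments are independent of $(f,\epsilon)$ and that $m=o\bigl((n/\sigma^2)^{d/(d+2)}\bigr)$. For any features, including features chosen from the outputs,
$$\mathcal L-\mathcal E=\Omega_p\bigl(n\sigma^{-2}m^{-2/d}\bigr),\qquad \mathcal J=\Omega_p\bigl(m^{-4/d}\bigr).$$

*Proof.* See Appendix B.3. ∎

This covers grids, fixed administrative units, and every clustering of the inputs. For such summaries, the polynomial dependence on granularity cannot be removed.

## 6 Number of Groups

Let $\Delta_m$ be the least error among summaries with at most $m$ groups, evaluated at the true hyperparameters. Define $m^*=\min\{m:\Delta_m\le1\}$.

**Theorem 6.1.** For every $\varepsilon\in(0,1)$, with high probability,
$$\max\Bigl\{\frac{1-\varepsilon}{d!}\rho_n^d,\ \frac{c(f)}{\sigma}\Bigr\}\le m^*\le3(31\rho_n)^d+\frac{4\operatorname{osc}(f)}{\sigma}.$$
Moreover, if $(200\rho_n)^d\le m\le n^{1/30}$ and $m\sigma\to\infty$, then with high probability
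$$\exp(-Cm^{1/d}\log m)\le\Delta_m\le\exp(-cm^{1/d}\log m).$$

*Proof.* See Appendix C.1. ∎

For planar data with fixed noise, the optimal order is $(\log n/\log\log n)^2$ groups, whereas a grid needs at least order $\sqrt n$. In one dimension, Gaussian quadrature gives the leading constant.

**Theorem 6.2.** If $d=1$ and $\sigma$ is fixed, then $m^*/\rho_n\to1$ in probability.

*Proof.* See Appendix C.2. ∎

The limit does not depend on the length scale, the amplitude, or the noise level.

## 7 Conclusion

We determined the order of the number of groups that the sample quasi-likelihood needs to reproduce complete-data regression. Granularity is an unavoidable obstacle when the groups are fixed before the outputs are seen. When the groups may depend on the outputs, only two costs remain: the effective rank of the covariance function and the ratio of signal range to noise.

**Limitations.** The sharp results concern the Gaussian covariance function and Gaussian likelihood. Lemma 4.3 applies to other covariance functions, but is weak for rough ones such as the Laplacian. The constants are not optimized, and we do not give an efficient algorithm. The groups need not be geographic regions. Their large counts do not by themselves imply differential privacy.

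**Future Works.** The leading constant remains open for $d\ge2$ and for small noise. It would also be useful to know how much of the gain survives when groups must be connected regions of regular shape.

## Appendix A: Exact Summarization

### A.1 Proof of Theorem 4.2

Write $S_j=n_j\bar y_j$ for the sum of the outputs in group $j$. The following lemma realizes prescribed sums approximately.

**Lemma A.1.** Let $|y_i|\le B$. Let positive integers $n_1,\dots,n_m$ sum to $n$, and let real numbers $S_j^*$ sum to $\sum_iy_i$. Suppose that
$$\sum_j|S_j^*-n_ja|\le\sum_i|y_i-a| \tag{2}$$
for all $a$ in an interval containing every $S_j^*/n_j$. Then some assignment with counts $n_j$ satisfies $|S_j-S_j^*|\le2Bm$ for all $j$.

*Proof.* Outside the interval, all terms $S_j^*-n_ja$ have the same sign, so (2) follows from the triangle inequality. Since the totals agree, we obtain
$$\sum_j(n_ja-S_j^*)_+\le\sum_i(a-y_i)_+\qquad\text{for every real }a.$$
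Consider a set of groups with total count $l$, and take $a$ to be the $l$-th smallest output. The inequality shows that their total target is at least the sum of the $l$ smallest outputs.

Among assignments with the given counts, minimize $\sum_je_j^2$, where $e_j=S_j-S_j^*$. The errors sum to zero. Suppose that their sorted list has a gap larger than $2B$. The groups above the gap have positive total error, so they do not hold the smallest outputs. Hence an output in a group $j$ above the gap exceeds an output in a group $j'$ below it by some $t\in(0,2B]$.

Exchanging these outputs changes the objective by $-2t(e_j-e_{j'}-t)<0$, a contradiction. All gaps are therefore at most $2B$, and the claim follows. ∎

**Polynomial inequalities.** Markov's inequality gives $\|\partial_lp\|\le8r^2\|p\|=\frac{L}{2d}\|p\|$ for $p\in\mathcal P_{2r}$. Thus
$$|p(x)-p(x')|\le\tfrac12\|p\|\qquad\text{if }|x-x'|_\infty\le1/L. \tag{3}$$
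Choose $t_1,\dots,t_N\in[1/L,1-1/L]^d$ maximizing the absolute interpolation determinant for $\mathcal P_{2r}$. By maximality, the Lagrange polynomials $\ell_b$ are bounded by one on this smaller cube. By (3),
$$p=\sum_{b=1}^Np(t_b)\ell_b\quad(p\in\mathcal P_{2r}),\qquad\|\ell_b\|\le2. \tag{4}$$
Set
$$\kappa=\frac{\gamma}{8B},\qquad w=\frac{\kappa\gamma n}{2N},\qquad u=\frac{w}{8M},\qquad\tau=\frac\gamma4 .$$
The assumed lower bound on $n$ ensures that $u\ge8BM/\tau$ and $2BM\le\gamma n/4$. Also, $u\ge\gamma^2n/(128BM^2)$.

**Step 1: provisional features and counts.** We modify the measure $\sum_i\delta_{x_i}$ three times, each time preserving its integrals on $\mathcal P_{2r}$.

First, (a) and (3) give $\sum_ip(x_i)\ge\gamma n\|p\|/2$ whenever $p\in\mathcal P_{2r}$ is nonnegative on $\mathcal X$. The functional
$$p\mapsto\kappa\sum_ip(x_i)-w\sum_bp(t_b)$$
is therefore nonnegative on these polynomials. The convex cone generated by point evaluations is closed, because $\mathcal X$ is compact and $1\in\mathcal P_{2r}$. By separation, the functional is integration against a finitely supported nonnegative measure $\nu$. Replace $\sum_i\delta_{x_i}$ with
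$$\Bigl[(1-\kappa)\sum_i\delta_{x_i}+\nu\Bigr]+w\sum_b\delta_{t_b}.$$
This moves mass at most $\kappa n$.

Second, apply Carathéodory's theorem to the bracketed measure. Preserve its integrals on $\mathcal P_{2r}$ and on the functions $|\hat p-a|$ for $a\in h\mathbb Z\cap\hat p(\mathcal X)$. At most $M-2N$ atoms remain. The integrals of $|\hat p-a|$ for the other $a\in h\mathbb Z$ are also preserved, since these functions are polynomials on $\mathcal X$.

Third, increase the weight of each remaining atom by an amount in $[u,2u]$ that makes it an integer. Compensate at the points $t_b$ using (4). Each weight at $t_b$ changes by at most $4uM=w/2$, so this moves mass at most $Nw/2$.

Finally, split each $t_b$ into two *movable* nodes of equal weight, with signs $s_j=1$ and $s_j=-1$. Give the other nodes the sign $0$. We obtain at most $M$ nodes $z_j^0$ with weights $w_j$ such that
$$\sum_jw_jp(z_j^0)=\sum_ip(x_i)\qquad(p\in\mathcal P_{2r}). \tag{5}$$
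The movable weights have an integer total. Round them so that the counts $n_j$ sum to $n$ and $|n_j-w_j|\le1$. Every count is at least $u$, and every movable count is at least $w/4-1\ge w/8$.

Each function $|\hat p-a|$ has oscillation at most $2B$. For $a\in h\mathbb Z$, its integral has therefore increased by at most $2B(\kappa n+Nw/2)\le\gamma n/2$. The new integral is convex in $a$, so between consecutive points of $h\mathbb Z$ it lies below its chord. The chord of $a\mapsto|t-a|$ exceeds that function by at most $h$, and only if $t$ lies in the same interval. Hence, for every real $a$,
$$\sum_jw_j|\hat p(z_j^0)-a|\le\sum_i|\hat p(x_i)-a|+h\,\#\{i:|\hat p(x_i)-a|\le h\}+\frac{\gamma n}{2}. \tag{6}$$

**Step 2: assignments.** Set $S_j^*=w_j(\hat p(z_j^0)+s_j\tau)$. The signed terms cancel in pairs. By (5) and the normal equations,
$$\sum_jS_j^*q(z_j^0)=\sum_i\hat p(x_i)q(x_i)=\sum_iy_iq(x_i)\qquad(q\in\mathcal P_r). \tag{7}$$
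In particular, the targets have the correct total.

Each $S_j^*/n_j$ is within $\tau+2B/u\le\gamma$ of $\hat p(\mathcal X)$. For $a$ within $\gamma$ of that interval, $|a|\le2B$, and so
$$\sum_j|S_j^*-n_ja|\le\sum_jw_j|\hat p(z_j^0)-a|+\tau n+2BM\le\sum_i|y_i-a|$$
by (6) and (c). Lemma A.1 gives an assignment with $|S_j-S_j^*|\le2BM$. Consequently,
$$|\bar y_j-\hat p(z_j^0)-s_j\tau|\le4BM/u\le\tau/2 .$$
The two sample means at each $t_b$ thus differ by at least $\tau$. We now keep this assignment fixed.

**Step 3: exact features.** Let $\mathcal U$ be the space of pairs $v=(p,q)\in\mathcal P_{2r}\times\mathcal P_r$ with $p(0)=q(0)=0$, normed by $\|v\|=\|p\|+B\|q\|$. Put $U_j=p+\bar y_jq$, so that $\|U_j\|\le\|v\|$. Define
$$z_j(v)=z_j^0+\nabla U_j(z_j^0)$$
for movable nodes, and $z_j(v)=z_j^0$ otherwise.

Suppose that $\|v\|\le L^{-2}$. By Markov's inequality, each coordinate moves by at most $1/L$, so $z_j(v)\in\mathcal X$. The entries of the Hessian of $U_j$ are bounded by $1/(4d^2)$. For movable nodes, Taylor's theorem gives
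$$U_j(z_j(v))-U_j(z_j^0)\ge\tfrac12|\nabla U_j(z_j^0)|^2. \tag{8}$$

Define a continuous map $F$ from this ball to the dual of $\mathcal U$ by
$$F(v)[p',q']=\sum_jn_j(p'+\bar y_jq')(z_j(v))-\sum_i(p'+y_iq')(x_i).$$
By (5) and (7),
$$|F(0)[v]|\le M\|p\|+2BM^2\|q\|\le2M^2\|v\| .$$

Let $g$ be the maximum of $|\nabla U_j(z_j^0)|$ over movable nodes. Comparing the two groups at $t_b$ gives $|\nabla q(t_b)|\le2g/\tau$, and then $|\nabla p(t_b)|\le3Bg/\tau$. Apply (4) to the partial derivatives and integrate from the origin. This yields $\|v\|\le10dNBg/\tau$. On the sphere $\|v\|=L^{-2}$, (8) therefore implies
$$F(v)[v]\ge\frac{w}{16}\Bigl(\frac{\tau}{10dNBL^2}\Bigr)^2-\frac{2M^2}{L^2}.$$
Since $L\le4dN^2$ and $N\le M$, this is positive when $n\ge C_dB^3M^9\gamma^{-4}$.

Identify $\mathcal U$ with its dual through an inner product. If $F$ had no zero in the ball, Brouwer's theorem would give a fixed point of $v\mapsto-L^{-2}F(v)/\|F(v)\|$. That point would lie on the sphere and satisfy $F(v)[v]<0$. Hence $F$ has a zero.

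With the corresponding features,
$$\sum_i(p'+y_iq')(z_{\omega_i})=\sum_i(p'+y_iq')(x_i)$$
for all $(p',q')\in\mathcal U$. The identity is trivial for constants, so it holds on $\mathcal P_{2r}\times\mathcal P_r$. Taking $(p',q')=(p^2,-2p)$ for $p\in\mathcal P_r$ proves exactness. ∎

### A.2 Proof of Lemma 4.3

Write $f(x)=\sum_l\xi_l\varphi_l(x)$ with independent standard normal $\xi_l$. Put $\tilde y=y/\sigma$ and $Y=|\tilde y|$. Let $T,T':\ell^2\to\mathbb R^n$ have rows $\varphi(x_i)/\sigma$ and $\varphi(z_{\omega_i})/\sigma$.

The posterior of $\xi$ has precision $A=I+T^*T$ and mean $\mu=A^{-1}T^*\tilde y$. Define $A',\mu'$ likewise, and write $|v|_A^2=\langle v,Av\rangle$. Both posteriors differ from the prior only on the finite-dimensional span of the rows. The usual Gaussian formulas give
$$2\mathcal J=\operatorname{tr}(A^{-1}A'+A'^{-1}A-2I)+|\mu-\mu'|_A^2+|\mu-\mu'|_{A'}^2, \tag{9}$$
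$$2\mathcal L=-n\log(2\pi\sigma^2)-\log\det(I+TT^*)-H,\qquad H=\tilde y^\top(I+TT^*)^{-1}\tilde y. \tag{10}$$
Replacing $T$ with $T'$ in (10) gives $2\mathcal E$.

Define $T_\pi,T'_\pi$ using $\pi$ in place of $\varphi$. Exactness, applied to all scalar multiples of a polynomial, gives
$$|T'_\pi v|=|T_\pi v|,\qquad\langle\tilde y,T'_\pi v\rangle=\langle\tilde y,T_\pi v\rangle\qquad(v\in\ell^2).$$
Hence there is an orthogonal matrix $O$ with $O\tilde y=\tilde y$ and $OT'_\pi=T_\pi$. Replacing $T'$ with $OT'$ leaves the likelihood unchanged. For the rest of this proof, we may therefore assume that $T'=T+E$ with Hilbert–Schmidt norm $\|E\|_{\rm HS}\le\zeta$.

By the triangle inequality, each of $I+TT^*$ and $I+T'T'^*$ is at most $(1+\zeta)^2$ times the other. Their log determinants differ by at most $2n\zeta$, and the quadratic terms in (10) differ by at most $2\zeta Y^2$. Thus $|\mathcal L-\mathcal E|\le\zeta(n+Y^2)$.

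The trace in (9) equals $\|A^{-1/2}(A'-A)A'^{-1/2}\|_{\rm HS}^2$. We have $A'-A=T^*E+E^*T'$, and both $TA^{-1/2}$ and $T'A'^{-1/2}$ are contractions. The trace is therefore at most $4\zeta^2$.

Put $\alpha=\tilde y-T\mu$. Then $\mu=T^*\alpha$, $|\alpha|\le Y$, $|\mu|\le Y/2$, and
$$A'(\mu'-\mu)=E^*\alpha-T'^*E\mu .$$
It follows that $|\mu'-\mu|_{A'}\le\frac32\zeta Y$. Since $|\cdot|_A\le(1+\zeta)|\cdot|_{A'}$, equation (9) gives $\mathcal J\le\zeta^2(2+6Y^2)$. Adding the two bounds proves the lemma. ∎

### A.3 Proof of Lemma 4.4

The Gaussian covariance function has the features
$$\varphi_\alpha(x)=\sqrt\lambda\,e^{-\sum_lx_l^2/(2\theta^2)}\frac{x^\alpha}{\theta^{|\alpha|}\sqrt{\alpha!}}, \tag{11}$$
where $\alpha$ ranges over multi-indices and $|\alpha|$ is their total degree. Cauchy–Schwarz gives $\sum_{l\ge0}t^l/\sqrt{l!}\le\sqrt2e^{t^2}$ for $t\ge0$. Hence $f=\sum_\alpha\xi_\alpha\varphi_\alpha$ is almost surely entire, and Minkowski's inequality gives
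$$\mathbb E\sup_{x\in\mathcal X,\ t\in\mathbb C,\ |t|\le R}|f(tx)|^2\le2^d\lambda e^{3dR^2/\theta^2}.$$
For $R\ge2$, Cauchy's estimates for $t\mapsto f(tx)$ give $|f(x)-f_r(x)|\le R^{-r}\sup_{|t|\le R}|f(tx)|$. Taking $R=\sqrt r$ proves the first claim.

If $\pi$ is the Taylor polynomial of $\varphi$, then $|\varphi(x)-\pi(x)|^2=\mathbb E(f(x)-f_r(x))^2$. This proves the second claim. ∎

### A.4 Proof of Lemma 4.5

We apply Theorem 4.2 with
$$B=\log n,\qquad h=\sigma/4,\qquad\gamma=\sigma^{d+1}r^{-2d}/\log n .$$
Assumption 3.1 gives (a) for large $n$. Together with (3), it also gives, for any $r\le n^{1/(3d)}$,
$$\|q\|^2\le Cr^{2d}\,n^{-1}\sum_iq(x_i)^2\qquad(q\in\mathcal P_r). \tag{12}$$

Since $r\ge\rho_n$, Lemma 4.4 gives $\|f-f_r\|\le n^{-1/2+o(1)}$ with high probability. The polynomial $\hat p-f_r$ is the least squares fit to $(f-f_r)(x_i)+\sigma\epsilon_i$. The projection of the noise has expected squared norm at most $Cr^d$. By (12), with high probability,
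$$\|\hat p-f_r\|\le r^{3d/2}n^{-1/2+o(1)},\qquad\|\hat p-f\|\le n^{-1/3}. \tag{13}$$
Condition (b) follows from (13) and Gaussian tail bounds.

For (c), condition on $f$. Let $\psi(t)=\mathbb E|t+\epsilon_1|-|t|$. This function is positive and decreasing in $|t|$, and $\psi(1/2)>3/8$.

The sum $\sum_i|y_i-a|$ is $\sqrt n$-Lipschitz in $\epsilon$ and $n$-Lipschitz in $a$. Apply Gaussian concentration on a grid of values of $a$ with spacing $n^{-1/3}/4$, and use (13). With high probability, for all $|a|\le2B$,
$$\sum_i|y_i-a|\ge\sum_i|\hat p(x_i)-a|+\sigma\sum_i\psi\Bigl(\frac{f(x_i)-a}{\sigma}\Bigr)-2n^{2/3}. \tag{14}$$

Let $I_a=\{i:|f(x_i)-a|\le\sigma/2\}$. Each index in $I_a$ contributes at least $h+\sigma/8$ to the middle term. By (13), $I_a$ contains every index with $|\hat p(x_i)-a|\le h$.

If $a$ is within $\gamma$ of $\hat p(\mathcal X)$, then $|f(x)-a|\le\sigma/4$ at some $x$. Since $f$ is Lipschitz, $|f-a|\le\sigma/2$ on a cube of side $c(f)\sigma$. Assumption 3.1 gives $\#I_a\ge c(f)n\sigma^d$. Condition (c) follows because $c(f)n\sigma^{d+1}/8-2n^{2/3}\ge\gamma n$ for large $n$.

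Finally, $M\le C(f)n^{1/30}$ and $\gamma^{-1}\le n^{4/30}\log n$. Hence $B^3M^9\gamma^{-4}\le n^{25/30+o(1)}$, and Theorem 4.2 applies. Its conclusions, together with (13) and $\log n\le r^2$, give (1). ∎

### A.5 Proof of Theorem 4.6

Take the summary from Lemma 4.5. With high probability, $|y|^2\le n\log^2n$. Uniformly over the stated hyperparameters, Lemma 4.4 gives $\zeta\le Cn^2(C/r)^{r/2}\le1$. Lemma 4.3 then yields
$$\Delta\le n^{5+o(1)}(C/r)^{r/2}.$$
Since $r\log r\ge(15-o(1))\log n$, the right side is at most $r^{-(1/6-o(1))r}\le r^{-r/7}\le n^{-2}$. ∎

## Appendix B: Lower Bounds

We use the notation of Appendix A.2, with the original, unrotated $T'$.

### B.1 Proof of Lemma 5.1

The summarized likelihood is at most $(2\pi\sigma^2)^{-n/2}e^{-V/(2\sigma^2)}$ for every $f$. The first inequality follows from (10), since $TT^*=K/\sigma^2$ and $G=V/\sigma^2-H$.

For the second, assume $G>0$. The range of $T'$ consists of vectors that are constant on each group. Therefore
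$$|\mu|_A^2=Y^2-H,\qquad|\mu'|_{A'}^2\le Y^2-V/\sigma^2,$$
and so $|\mu|_A-|\mu'|_{A'}\ge G/(2Y)$.

The trace in (9) is the sum of $(t^{1/2}-t^{-1/2})^2$ over the eigenvalues $t$ of $A'^{-1}A$. Hence $|\cdot|_A\le(1+\sqrt{2\mathcal J})|\cdot|_{A'}$. Using (9) again,
$$|\mu|_A\le|\mu'|_A+\sqrt{2\mathcal J}\le|\mu'|_{A'}+(1+Y)\sqrt{2\mathcal J}.$$
Combining the two inequalities proves the claim. ∎

### B.2 Proof of Theorem 5.2

**(i)** Since $m<\dim\mathcal P_r$, some $p=\sum_\alpha p_\alpha x^\alpha\in\mathcal P_r$ with $\|p\|=1$ vanishes at every $z_j$.

By Bernstein's growth inequality, a univariate polynomial of degree at most $r$ that is bounded by one on $[0,1]$ is bounded by $(3+\sqrt8)^r$ on the complex unit disc. Applying this in each coordinate, followed by Cauchy's estimates, gives $|p_\alpha|\le6^{dr}$.

Put $v_\alpha=p_\alpha\theta^{|\alpha|}\sqrt{\alpha!/\lambda}$. Then $|v|^2\le(Cr)^r$, and (11) gives $\langle v,\varphi(x)\rangle=e^{-|x|^2/(2\theta^2)}p(x)$. Thus $T'v=0$, while (12) gives
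$$|Tv|^2\ge cn\sigma^{-2}r^{-2d}\ge s|v|^2 .$$
So $A'^{-1}A$ has an eigenvalue of at least $1+s$. Equation (9) gives $2\mathcal J\ge s^2/(1+s)$.

**(ii)** Apply Lemma 4.4 with $r=\lceil2\rho_n\rceil$. For large $n$, $T$ is within Hilbert–Schmidt distance one of an operator of rank at most $N_0=\dim\mathcal P_r=O(\rho_n^d)$. The eigenvalues of $T^*T$ after the first $N_0$ therefore sum to at most one. All eigenvalues are at most $n\lambda/\sigma^2$, so
$$\log\det(I+K/\sigma^2)\le C\rho_n^d\log n. \tag{15}$$

Almost surely, $f$ is smooth and nonconstant. There is then a cube on which some partial derivative satisfies $|\partial_lf|\ge b>0$. Let $\Lambda$ be a Lipschitz constant of $f$ for $|\cdot|_\infty$, and put $C_1=\lceil(\Lambda+2)/b\rceil+2$. Divide the cube into $(2C_1m)^d$ equal subcubes of side $t=c(f)/m$.

Consider a row of subcubes parallel to axis $l$. If $f$ is within $t$ of the same number at two points of the row, their $l$-th coordinates differ by at most $(\Lambda+2)t/b$. So $f$ comes within $t$ of a given number in at most $C_1$ subcubes of the row.

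For any $m$ numbers, $f$ thus stays at distance at least $t$ from all of them on at least half the subcubes. These subcubes contain at least $c(f)n$ inputs. Apply this to $\bar y_1,\dots,\bar y_m$. Simultaneously for all summaries with $m\le1/\sigma$,
$$\sqrt V\ge c(f)\sqrt n/m-\sigma|\epsilon| .$$

Both $|\epsilon|^2$ and $H$ have the $\chi_n^2$ distribution, so both are at most $2n$ with high probability. If $m\le c(f)/\sigma$ with a sufficiently small constant, then $V\ge4n\sigma^2$ and $G\ge2n$. Lemma 5.1 and (15) finish the proof. ∎

### B.3 Proof of Theorem 5.3

Condition on the assignments. Let $P$ be the orthogonal projection onto vectors that are constant on groups, and put $v=(I-P)(f(x_i))_{i=1}^n$. On $\mathcal X$, we have $\mathbb E(f(x)-f(x'))^2\ge c|x-x'|^2$. If $\bar x_j$ is the centroid of group $j$, then
$$\mathbb E|v|^2=\sum_j\frac1{2n_j}\sum_{\omega_i=\omega_{i'}=j}\mathbb E\bigl(f(x_i)-f(x_{i'})\bigr)^2\ge c\sum_i|x_i-\bar x_{\omega_i}|^2\ge cnm^{-2/d}.$$
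The last step holds because the $m$ cubes of volume $1/(2C_0m)$ centered at the centroids contain at most $n/2$ inputs.

Since $v$ is a centered Gaussian vector, $\mathbb Ee^{-s|v|^2}\le(1+2s\,\mathbb E|v|^2)^{-1/2}$ for $s>0$. Taking $s=(2t\,\mathbb E|v|^2)^{-1}$ gives $\Pr(|v|^2\le t\,\mathbb E|v|^2)\le\sqrt{et}$. Hence $|v|^2=\Omega_p(nm^{-2/d})$.

Next, $H=\min_g(|\tilde y-Tg|^2+|g|^2)$. Take $g$ to be the projection of the true coefficients $\xi$ onto the first $N_0$ eigenvectors of $T^*T$, with $N_0$ as in Appendix B.2. Then $\mathbb E|g|^2=N_0$. The vector $T(\xi-g)$ is independent of $\epsilon$ and has expected squared norm at most one. Thus $H\le|\epsilon|^2+O_p(\rho_n^d)$.

Since $V=|v|^2+2\sigma\langle v,\epsilon\rangle+\sigma^2(|\epsilon|^2-|P\epsilon|^2)$, we obtain
$$G\ge|v|^2/\sigma^2-O_p\bigl(|v|/\sigma+m+\rho_n^d\bigr).$$
The condition on $m$ gives $m+\rho_n^d\log n=o(n\sigma^{-2}m^{-2/d})$. Therefore $G=\Omega_p(n\sigma^{-2}m^{-2/d})$. Both claims follow from Lemma 5.1, equation (15), and $Y^2=O_p(n/\sigma^2)$. ∎

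## Appendix C: Number of Groups

### C.1 Proof of Theorem 6.1

For the upper bound on $m^*$, use Theorem 4.6 with $r=\lceil15\rho_n\rceil$ and the inequality $\binom{2r+d}{d}\le(2r+1)^d$.

For the lower bound, use Theorem 5.2(i) with $r=\lceil(1-\varepsilon)^{1/d}\rho_n\rceil$. Then $\binom{r+d}{d}>(1-\varepsilon)\rho_n^d/d!$ and $s\to\infty$. Theorem 5.2(ii) supplies the other term.

For the upper bound on $\Delta_m$, use Theorem 4.6 with $r=\lfloor m^{1/d}/12\rfloor$. The first term in (1) is at most $3m/4$, and the remaining terms are $o_p(m)$. For the lower bound, use Theorem 5.2(i) with $r=\lceil(d!\,m)^{1/d}\rceil$. ∎

### C.2 Proof of Theorem 6.2

Theorem 6.1 gives the lower bound. For the upper bound, fix $\varepsilon>0$ and put $r=\lceil(1+\varepsilon)\rho_n\rceil$. We construct from the data a summary with $r+1$ groups and $\Delta=o_p(1)$. All estimates below hold with high probability. Define the log likelihood ratio
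$$D(g)=\frac1{2\sigma^2}\sum_i\Bigl[\bigl(y_i-g(z_{\omega_i})\bigr)^2-\bigl(y_i-g(x_i)\bigr)^2\Bigr].$$

**Features and counts.** Let $(z_j,w_j)_{j=1}^{r+1}$ be the Gaussian quadrature rule for $\sum_i\delta_{x_i}$. Its nodes lie in $[0,1]$, and it is exact on $\mathcal P_{2r+1}$. Applying exactness to squared Lagrange polynomials and using (12) gives $w_j\ge cn/r^2$. Round the weights to integers $n_j$ with total $n$ and $|n_j-w_j|\le1$. Put $S_j^*=w_j\hat p(z_j)$.

By Jackson's theorem, $|f-a|$ is within $C(f)/r$ of a polynomial in $\mathcal P_r$, uniformly in $a$. With (13), this gives
$$\sum_jw_j|\hat p(z_j)-a|=\sum_i|\hat p(x_i)-a|+o(n).$$
By (14), inequality (2) holds with slack $c(f)n$ for $|a|\le\|f\|+1$.

Let $j_+$ and $j_-$ maximize and minimize $\hat p(z_j)$. The rule reproduces the empirical variance of $\hat p$, so $\hat p(z_{j_+})-\hat p(z_{j_-})\ge c(f)$.

**Assignments.** Put $t=n^{-1/8}$. Each of the intervals $[0,t]$ and $[2t,3t]$ contains at least $2\lceil n^{1/4}\rceil$ outputs. Form that many pairs, with one output from each interval. Split every pair between groups $j_+$ and $j_-$, placing the larger output in $j_+$ for exactly half the pairs.

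Subtract these outputs from the targets and counts. Both sides of (2) change by at most $C(f)n^{1/4}$, and each target mean changes by $o(1)$. Lemma A.1 therefore assigns the remaining outputs so that $|S_j-S_j^*|\le2(r+1)\log n$.

The normal equations give
$$2\sigma^2D(\hat p)=\sum_j(n_j-w_j)\hat p(z_j)^2-2\sum_j(S_j-S_j^*)\hat p(z_j),$$
so $|D(\hat p)|\le n^{o(1)}$. Reversing one pair changes $D(\hat p)$ by an amount between $c(f)t$ and $C(f)t$ in absolute value. At least $n^{1/4}$ reversals are available in each direction. Choosing the reversals to minimize $|D(\hat p)|$ gives
$$|D(\hat p)|\le C(f)n^{-1/8},\qquad|S_j-n_j\hat p(z_j)|\le Cn^{1/8}.$$

**The likelihood ratio at $f$.** Write $g=f-\hat p=q+R$, where $q=f_r-\hat p$ and $R=f-f_r$. By (13) and Lemma 4.4,
$$\|q\|\le n^{-1/2+o(1)},\qquad\|R\|\le n^{-(1+\varepsilon)/2+o(1)}.$$
Expanding the squares gives
$$\sigma^2\bigl(D(f)-D(\hat p)\bigr)=\sum_i\bigl(y_i-\hat p(x_i)\bigr)g(x_i)-\sum_j\bigl(S_j-n_j\hat p(z_j)\bigr)g(z_j)+\frac12\Bigl[\sum_jn_jg(z_j)^2-\sum_ig(x_i)^2\Bigr].$$

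Let $v$ be the residual of $(R(x_i))_i$ after least squares projection onto $\mathcal P_r$. The first sum equals $\sigma\langle\epsilon,v\rangle+|v|^2$. It is $o_p(1)$, because $v$ is independent of $\epsilon$ and $|v|\le\sqrt n\|R\|$.

The second sum is at most $n^{1/8-1/2+o(1)}$ in absolute value. Since the quadrature is exact for $q^2$, the bracket is bounded in absolute value by
$$(r+1)\|g\|^2+4n\|R\|(\|q\|+\|R\|)=o(1).$$
Thus $D(f)=o_p(1)$ under the joint law of $(f,y)$.

**The marginal likelihood and posterior distribution.** The summary is a function of the data. Given $y$, the law of $f$ is $\Pi$, and $D=D(f)$ is a polynomial of degree at most two in a Gaussian vector. Gaussian hypercontractivity gives
$$\|D\|_{L^s(\Pi)}\le(s-1)\|D\|_{L^2(\Pi)}\qquad(s\ge2).$$
With $s=4$, the Paley–Zygmund inequality shows that $\Pi\bigl(|D|\ge\frac12\|D\|_{L^2(\Pi)}\bigr)\ge c$. Hence $D=o_p(1)$ implies $\|D\|_{L^2(\Pi)}=o_p(1)$. Summing the moment bounds then gives $\mathbb E_\Pi e^{2|D|}=1+o_p(1)$.

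Finally, $d\Pi'/d\Pi=e^{-D}/\mathbb E_\Pi e^{-D}$, so
$$\mathcal E-\mathcal L=\log\mathbb E_\Pi e^{-D}=o_p(1),\qquad\mathcal J=\mathbb E_\Pi D-\frac{\mathbb E_\Pi[De^{-D}]}{\mathbb E_\Pi e^{-D}}=o_p(1).$$
Therefore $m^*\le r+1$ with high probability. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
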